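\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace,fullpage,times}
\usepackage[ruled,lined]{algorithm2e}

\newcommand{\kinp}{\textsc{$k$-in-$p$-CoSchedule}\xspace}
\newcommand{\pinp}{\textsc{$p$-in-$p$-CoSchedule}\xspace}
\newcommand{\scheme}{\textsc{Pack-Scheme}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Approximation Schemes for Co-Scheduling Parallel Tasks in Packs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to run $n$ parallel tasks on $p$ processors as a sequence of packs. A pack holds at most $k$ tasks, which share the processors, and it lasts as long as its slowest task. The goal is to choose the packs and the processor counts so that the total duration is minimum. Aupy, Shantharam, Benoit, Robert and Raghavan gave a $3$-approximation for $k=p$, assuming that extra processors never increase the execution time of a task and never decrease its work. Under the same assumptions, we obtain the ratio $1+\eps$ for every $\eps>0$ and every $k$. The running time is $2^{O(\eps^{-2}\log^3(1/\eps))}$ times a fixed polynomial in $n$, $\log p$ and the bit length of the execution times. We show that a fully polynomial scheme is impossible, already for $k=p$, unless $\mathrm{P}=\mathrm{NP}$. If the assumption on work is dropped and the execution times are given as a table, we still obtain a polynomial-time approximation scheme, and we show that it cannot be made efficient unless $\mathrm{FPT}=\mathrm{W}[1]$.
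\end{abstract}

\section{Introduction}

A parallel application seldom runs twice as fast on twice as many processors. When many applications are waiting, it can therefore pay to run several of them side by side, each on a share of the machine. Packs are a simple way to organize this sharing: a group of applications is launched together, and the next group starts once they have all finished. The scheduler must then decide which applications go together and how many processors each one receives, and each decision depends on the other.

Formally, we are given $p$ processors, $n$ tasks, the time $t_{i,j}$ that task $T_i$ takes on $j$ processors, and a bound $k$ on the number of tasks per pack. The \kinp problem of Aupy et al.~\cite{aupy} asks for a sequence of packs of minimum total duration. They assume that the time $t_{i,j}$ is non-increasing in $j$ and that the work $j\,t_{i,j}$ is non-decreasing. Their main algorithmic result is a $3$-approximation for $k=p$, and they leave open whether this ratio extends to other values of $k$.

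We show that the problem can be approximated arbitrarily well, for all $k$. Recall that a polynomial-time approximation scheme (PTAS) achieves the ratio $1+\eps$ in polynomial time for each fixed $\eps>0$. It is efficient (EPTAS) if the degree of the polynomial does not depend on $\eps$, and fully polynomial (FPTAS) if the time is also polynomial in $1/\eps$. Our results are as follows.
\begin{itemize}
\item Under both assumptions of~\cite{aupy}, \kinp has an EPTAS, with $k$ part of the input (Theorem~\ref{thm.eptas}, our main result). Its running time is singly exponential in $1/\eps$ and polylogarithmic in $p$. There is no FPTAS unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm.nofptas}).
\item Without the assumption on work, and with the $t_{i,j}$ given as a table, the problem has a PTAS (Theorem~\ref{thm.ptas}). There is no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm.noeptas}).
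\end{itemize}
In both settings, we thus obtain the strongest of the three kinds of scheme that can be expected. No bound on $p$ or $k$ is exceeded, and the guarantees have no additive term.

There are two main obstacles. First, a single extra pack may cost as much as the whole optimal solution, so the longest packs cannot be allowed to overflow by even one sequential task. We reserve in each of them a few processors, in proportion to its widest task, and describe exactly the tasks that are too wide for this reserve. Second, the same task may be useful in packs of very different durations, so the time scales cannot be handled separately. We couple them in one mixed integer program. To round it with a small loss, we classify packs by their number of free processors per free task position.

Section~\ref{sec.related} reviews earlier work and Section~\ref{sec.pb} fixes the model. The lower bounds and the two schemes are in Section~\ref{sec.theory}, and Section~\ref{sec.conc} lists some remaining questions.

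\section{Related work}
\label{sec.related}

The closest work is~\cite{aupy}. Besides the $3$-approximation, it shows that \kinp is polynomial for $k\le2$ and strongly NP-complete for each fixed $k\ge3$. Packs are also known as shelves, and tasks with a selectable number of processors are called moldable. Shelf schedules for moldable tasks go back to Turek et al.~\cite{twpy}. The allotment technique of Turek, Wolf and Yu~\cite{twy}, combined with the level algorithms of Coffman et al.~\cite{cgjt}, yields constant ratios for them. Sun et al.~\cite{sun} extend pack scheduling to $d$ types of resources, with ratio $2d+1$. We know of no earlier approximation scheme for \kinp, even for $k=p$.

When processor counts are fixed in advance and $k=p$, the problem becomes level strip packing or, equivalently, the scheduling of one batching machine with jobs of different sizes. D\'osa et al.~\cite{dosa} prove the ratio $1.7$ for it. With sizes written in binary, a ratio below $3/2$ would solve \textsc{Partition}. This barrier does not apply here, because either the work is monotone or the input has size at least $p$.

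More is known when tasks may start at arbitrary times. Jansen and Th\"ole~\cite{jt} give a PTAS when $p$ is polynomial in $n$, and Jansen and Land~\cite{jl} remove this restriction for monotone tasks. Among fast algorithms for monotone tasks, Edler, Jansen and Ohnesorge~\cite{ejo} recently reached a ratio of about $1.4353+\eps$. These algorithms do not produce packs and do not limit the number of concurrent tasks, so they do not apply to our problem.

We use several known techniques. Trading a few processors of a wide task for a small slowdown is the compression of~\cite{jl}, used in~\cite{gjo} to restrict the set of processor counts. Our mixed integer program follows the pattern of the EPTAS of Jansen and Maack~\cite{jm} for machines of few types, and we round assignments as Shmoys and Tardos~\cite{st} do. Summarizing the room left for small items under a cardinality constraint is the idea behind the windows of Epstein and Levin~\cite{el}. Our slopes are a coarser summary, akin to the classification of vectors by direction in vector packing~\cite{bek}. Section~\ref{sec.ptas} uses linear grouping~\cite{fl,kr} and an arc-flow formulation (see~\cite{taf} for batching machines).

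\section{Problem definition}
\label{sec.pb}

There are $n$ independent tasks $T_1,\dots,T_n$ and $p$ identical processors. The number $\sigma(i)\in\{1,\dots,p\}$ of processors given to $T_i$ is called its \emph{width}.

\textbf{Speedup profiles --}
The execution times $t_{i,j}$ are positive rationals of at most $\beta$ bits. The two assumptions of~\cite{aupy} are, for all $i$ and all $j<p$,
\begin{align}
t_{i,j+1}&\le t_{i,j}, \label{eq.time}\\
j\,t_{i,j}&\le (j+1)\,t_{i,j+1}. \label{eq.work}
\end{align}
We always assume~\eqref{eq.time}, and we say explicitly when~\eqref{eq.work} is used. By~\eqref{eq.work}, reducing a width from $j$ to $j'$ multiplies the execution time by at most $j/j'$. Let $\gamma_i(h)$ be the least $j$ with $t_{i,j}\le h$, or $+\infty$ if there is none. It can be found by binary search. The times are either listed in a table, as in~\cite{aupy}, or returned on request by an oracle. Theorem~\ref{thm.eptas} holds in both models, and the other theorems concern tables.

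\textbf{Co-schedules --}
A \emph{pack} is a set of tasks whose widths add up to at most $p$. Its \emph{cost} is the largest execution time of its tasks. A \emph{co-schedule} is a partition of the tasks into packs, and its cost is the sum of their costs. We often attach to a pack an upper bound on its cost, called its \emph{height}.

\textbf{\kinp optimization problem --}
Given $k\le p$, find a co-schedule of minimum cost among those with at most $k$ tasks in every pack. From now on, all co-schedules respect this bound, and $\OPT$ denotes the minimum cost.

\section{Theoretical results}
\label{sec.theory}

We begin with the limits on approximation (Section~\ref{sec.complexity}). We then collect the tools that both schemes use to place tasks in packs (Section~\ref{sec.fill}). The EPTAS is in Section~\ref{sec.eptas}, and the PTAS for arbitrary work is in Section~\ref{sec.ptas}.

\subsection{Complexity}
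\label{sec.complexity}

The reductions of~\cite{aupy} rely on a fixed bound $k$ to force the number of packs. The case $k=p$ needs a different argument.

\begin{theorem}
\label{thm.nofptas}
Unless $\mathrm{P}=\mathrm{NP}$, \pinp has no FPTAS, even for tabulated times that satisfy~\eqref{eq.time} and~\eqref{eq.work}.
\end{theorem}

\begin{proof}
Take an instance of \textsc{3-Partition}: integers $a_1,\dots,a_{3m}$ in $(B/4,B/2)$ with sum $mB$, to be split into $m$ sets of sum $B$. This problem is NP-hard with numbers in unary~\cite{gj}. Let $p=mB+1$. Create $3m$ tasks of weights $\omega_i=ma_i$ and $m$ \emph{unit} tasks of weight $\omega_i=1$, so that the total weight is $mp$. Let $t_{i,j}=\max(\omega_i/j,1)$, which satisfies~\eqref{eq.time} and~\eqref{eq.work}.

If the instance has a solution, add one unit task to each triplet and let $\sigma(i)=\omega_i$. This gives a co-schedule of cost $m$.

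Conversely, consider a co-schedule of cost less than $m+1/p^2$. For a pack $P$ of cost $h$, let
\[
\Delta(P)=ph-\sum_{i\in P}\omega_i\ \ge\ \sum_{i\in P}\bigl(\sigma(i)h-\omega_i\bigr).
\]
Each term on the right is non-negative. Since $h$ is a fraction with denominator at most $p$, either $\Delta(P)=0$ or $\Delta(P)\ge1/p$. The values $\Delta(P)$ add up to less than $p(m+1/p^2)-mp=1/p$, so they all vanish.

If $P$ contains a unit task $T_i$, then $\sigma(i)h=1$. As $h\ge1$, we get $h=1$, and $P$ has weight $p$. Its number of unit tasks is therefore congruent to $1$ modulo $m$, and so it equals $1$. Hence there are $m$ such packs, and in each of them the $a_i$ add up to $B$. This solves the instance. An FPTAS with $\eps=1/(2mp^2)$ would thus decide \textsc{3-Partition} in polynomial time.
\end{proof}

\begin{theorem}
\label{thm.noeptas}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, \pinp has no EPTAS for tabulated times that are only required to satisfy~\eqref{eq.time}.
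\end{theorem}

\begin{proof}
Deciding whether items of sizes $a_1,\dots,a_n\le p$ fit into $m$ bins of capacity $p$ is W[1]-hard with parameter $m$, even with numbers in unary~\cite{jkms}. Let $t_{i,j}=1$ for $j\ge a_i$, and $t_{i,j}=m+1$ otherwise. The packs of cost $1$ correspond to feasible bins, and all other packs cost $m+1$. So $\OPT\le m$ if the items fit, and $\OPT\ge m+1$ otherwise. An EPTAS with $\eps=1/(2m)$ would separate the two cases in time $f(m)\,\poly(n,p)$ for some function $f$.
\end{proof}

\subsection{Filling a set of packs}
\label{sec.fill}

This section does not use~\eqref{eq.work}. Let $q\ge16$ be a power of two, and let $\alpha=1+1/q$. All constants hidden by $O(\cdot)$ are absolute. Both schemes achieve the ratio $1+O(1/q)$, so it suffices to take $q=\Theta(1/\eps)$.

\textbf{Heights --}
With $\tau=\max_i t_{i,p}$, we have $\tau\le\OPT\le n\tau$. We try each of the time units $2^j\tau$ with $0\le j\le\lceil\log_2n\rceil$, and keep the best co-schedule found. For one of these units,
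\begin{equation}
\label{eq.unit}
1/2\le\OPT\le1,
\end{equation}
and this is the unit that we analyze. It is then enough to reach the cost $\OPT+O(1/q)$. Let
\[
H=\{\alpha^\ell/(qn):\ell=0,1,2,\dots\}\cap(0,2].
\]
This set has $O(q\log(qn))$ elements, and those that do not exceed a number $\mu$ add up to at most $(q+1)\mu$. A co-schedule has at most $n$ packs. If its cost is $C\le3/2$, rounding up the cost of each pack gives heights in $H$ whose sum is at most $\alpha C+1/q$.

\textbf{Containers --}
A \emph{container} $K=(h,s,c,r)$ stands for room inside packs of height $h$. It \emph{accepts} $T_i$ if $\gamma_i(h)\le s$, and it has room for $c$ tasks of total width $r$. A \emph{fractional assignment} of tasks to containers consists of numbers $x_{i,K}\ge0$, one for each container $K$ and each task $T_i$ that it accepts, such that
\begin{equation}
\label{eq.assign}
\sum_K x_{i,K}=1\ \text{ for each task;}\qquad
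\sum_i x_{i,K}\le c\ \text{ and }\ \sum_i\gamma_i(h)\,x_{i,K}\le r\ \text{ for each container.}
\end{equation}
The last two constraints are imposed even when the sums are empty, so they imply $c,r\ge0$. By \emph{$c$ slots of width $w$} and height $h$ we mean the container $(h,w,c,cw)$, for which the last constraint is redundant. A container that does not represent slots is called a \emph{pool}. A task placed in a container of height $h$ receives $\gamma_i(h)$ processors.

The first lemma is the rounding of Shmoys and Tardos~\cite{st}. We recall its proof because we need it to preserve the number of tasks.

\begin{lemma}
\label{lem.st}
Given a fractional assignment to containers whose values $c$ are integers, we can place in polynomial time each task in a container that accepts it, so that each container $(h,s,c,r)$ receives at most $c$ tasks, and these tasks, apart from a widest one, have total width at most $r$.
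\end{lemma}

\begin{proof}
For each container $K$, sort the tasks by non-increasing $\gamma_i(h)$, and pour the amounts $x_{i,K}$ in this order into cells of capacity $1$. At most $c$ cells are used, and all but the last are full. We obtain a fractional matching between tasks and cells that covers every task. Since the graph is bipartite, its support contains an integral matching that covers every task. The task matched to cell $\ell+1$ is no wider than any task poured into cell $\ell$, so its width is at most the weighted sum of the widths in that full cell. Summing over $\ell$, the tasks outside the first cell have total width at most $r$.
\end{proof}

The second lemma disposes of the tasks that overflow.

\begin{lemma}
\label{lem.merge}
Let $E_1,\dots,E_m$ be disjoint sets of tasks with given widths, where the tasks of $E_b$ take time at most $h_b$. Suppose that any $g$ of these sets, taken together, contain at most $k$ tasks and use at most $p$ processors. Then all these tasks can be co-scheduled at cost at most $\max_b h_b+\frac1g\sum_b h_b$.
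\end{lemma}

\begin{proof}
Sort the sets by non-increasing $h_b$, and merge them into packs $g$ at a time. Each pack after the first costs at most the average of the $g$ values $h_b$ in the preceding pack.
\end{proof}

\subsection{Approximation scheme}
\label{sec.eptas}

We now assume~\eqref{eq.time} and~\eqref{eq.work}, and describe the algorithm \scheme. A height $h\in H$ is \emph{tall} if $h>1/q$, \emph{medium} if $q^{-4}<h\le1/q$, and \emph{short} otherwise. Tall packs are described one by one. The packs of each other height are described together by a single vector, which is guessed for medium heights and computed fractionally for short heights.

\emph{Widths and reserves.}
Let $G$ be the set of integers in $[1,p]$ of the form $a2^e$, with integers $1\le a<2q$ and $e\ge0$. Each interval $[2^j,2^{j+1})$ contains at most $q$ elements of $G$. An integer $w\in[1,p]$ either is less than $2q$ and belongs to $G$, or satisfies $a2^e\le w<(a+1)2^e$ with $q\le a<2q$. So rounding down to $G$ divides a width by at most $\alpha$.

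Each tall pack has a \emph{reserve} of processors, whose size is taken from
\[
\mathcal S=\{0\}\cup\{2^e: e\ge0,\ p/(4qn)<2^e\le p\}.
\]
The slots of a tall pack with reserve $s$ have widths in
\[
W(s)=\{w\in G: s<w<2q\max(s,1)\}.
\]
Note that $|\mathcal S|=O(\log(qn))$ and $|W(s)|=O(q\log q)$.

\emph{Patterns and signatures.}
Let $\theta=p/q^2$ and $\Lambda=\{w\in G:w>\theta\}$, so that $|\Lambda|=O(q\log q)$. A \emph{pattern} $\pi$ is a multiset, possibly empty, of at most $k$ elements of $\Lambda$ with sum at most $p$. It has fewer than $q^2$ elements, and it leaves room for
\[
c(\pi)=k-|\pi|\ \text{ tasks}\qquad\text{and}\qquad r(\pi)=p-\sum_{w\in\pi}w\ \text{ processors}.
\]
If both numbers are positive, the \emph{slope} $\rho(\pi)$ is the integer power of $\alpha$ such that
\begin{equation}
\label{eq.slope}
r(\pi)\le\rho(\pi)\,c(\pi)<\alpha\,r(\pi).
\end{equation}
Otherwise $\pi$ has no slope. Let $R$ be the set of all slopes. The \emph{signature} of $\pi$ is the vector
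\[
v(\pi)=\bigl(1,\ (M_w)_{w\in\Lambda},\ (C_\rho)_{\rho\in R}\bigr),
\]
where $M_w$ is the multiplicity of $w$ in $\pi$, and $C_\rho$ is $c(\pi)$ if $\pi$ has slope $\rho$ and $0$ otherwise. Its dimension is $d=1+|\Lambda|+|R|$. Let $\mathcal V$ be the set of sums of at most $2q^4$ signatures, with repetitions allowed.

\emph{The program.}
A \emph{guess} consists of a list of fewer than $2q$ pairs $(h_b,s_b)$, with $h_b$ tall and $s_b\in\mathcal S$, and of a vector $V^h\in\mathcal V$ for each medium height $h$. The program associated with a guess has the following variables:
\begin{itemize}
\item integers $z_{b,w}\ge0$, for each $b$ in the list and each $w\in W(s_b)$;
\item reals $y_{h,\pi}\ge0$, for each short height $h$ and each pattern $\pi$;
\item reals $x_{i,K}\ge0$, for the containers $K$ defined below.
\end{itemize}
For short $h$, let $V^h=\sum_\pi y_{h,\pi}v(\pi)$. For medium or short $h$, write $V^h=(N^h,(M^h_w),(C^h_\rho))$. The containers are:
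\begin{itemize}
\item for each $b$: $z_{b,w}$ slots of width $w$ and height $h_b$, for each $w\in W(s_b)$, and the pool
\[
\Bigl(h_b,\ s_b,\ k-\sum_w z_{b,w},\ p-s_b-\sum_w w\,z_{b,w}\Bigr);
\]
\item for each medium or short $h$: $M^h_w$ slots of width $w$ and height $h$, for each $w\in\Lambda$, and the pool $(h,\theta,C^h_\rho,\rho\,C^h_\rho)$, for each $\rho\in R$.
\end{itemize}
The tasks that a container accepts depend only on the guess, and its capacities are affine in $y$ and $z$. We therefore have a mixed integer linear program:
\begin{equation}
\label{eq.milp}
\text{minimize}\quad Z=\sum_b h_b+\sum_{h\text{ medium or short}}h\,N^h\quad\text{subject to~\eqref{eq.assign}.}
\end{equation}

\begin{algorithm}[htb]
\caption{\scheme}
\ForEach{time unit $2^j\tau$ and each guess}{
Solve Program~\eqref{eq.milp}\;
\If{it is feasible and $Z\le2$}{
Open packs and place the tasks in them (Lemma~\ref{lem.round})\;
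Repair the packs that use more than $p$ processors (Lemma~\ref{lem.repair})\;
}
}
\Return{the cheapest co-schedule found}
\end{algorithm}

\begin{theorem}
\label{thm.eptas}
Assume~\eqref{eq.time} and~\eqref{eq.work}. For every $\eps\in(0,1/2]$ and every $k\le p$, \scheme with a suitable $q=\Theta(1/\eps)$ is a $(1+\eps)$-approximation algorithm for \kinp. It runs in time
\[
2^{O(\eps^{-2}\log^3(1/\eps))}\cdot\poly(n,\log p,\beta),
\]
where the polynomial depends on neither $\eps$ nor $k$.
\end{theorem}

\begin{proof}
We first bound the number of objects involved. We then show that some guess gives a program of value close to $\OPT$, and that a solution of the program can be turned into a co-schedule of nearly the same cost.

\begin{lemma}
\label{lem.count}
We have $d=O(q\log q)$. The number of patterns and the size of $\mathcal V$ are both $2^{O(q\log^2q)}$.
\end{lemma}

\begin{proof}
Let $u\ge1$ be the least power of two that exceeds $p/(2q^3)$. An element $w=a2^e$ of $\Lambda$ has $2^e>w/(2q)>p/(2q^3)$, so it is a multiple of $u$. Hence $r(\pi)$ either lies in $[u,p]$, where $p/u<2q^3$, or equals $p\bmod u$. If $c(\pi)>0$, then
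\[
k\ge c(\pi)\ge\max(1,k-q^2+1)\ge k/q^2.
\]
So all positive ratios $r(\pi)/c(\pi)$ lie in the union of two intervals, each with endpoints within a factor $2q^5$ of each other. This gives $|R|=O(q\log q)$, and the bound on $d$ follows.

There are at most $(q^2)^{|\Lambda|}$ patterns. In a vector of $\mathcal V$, the first coordinate and the coordinates $M_w$ are integers between $0$ and $2q^6$. Each coordinate $C_\rho$ has the form $ak-a'$, with integers $0\le a\le2q^4$ and $0\le a'\le2q^6$. Every coordinate thus takes $q^{O(1)}$ values, and $|\mathcal V|\le q^{O(d)}$.
\end{proof}

\begin{lemma}
\label{lem.structure}
Under~\eqref{eq.unit}, there is a co-schedule whose packs have heights $h_b\in H$ and reserves $s_b\in\mathcal S$ such that $\sum_b h_b\le\OPT+6/q$ and, in each pack $b$, the widths belong to $G$, are less than $2q\max(s_b,1)$, and add up to at most $p-s_b$.
\end{lemma}

\begin{proof}
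Consider a pack of an optimal co-schedule. By~\eqref{eq.time} we may assume that it uses all $p$ processors, so one of its widths is at least $p/n$. Round all widths down to $G$. By~\eqref{eq.work}, each task is slowed down by a factor of at most $\alpha$. Let $w\ge p/(2n)$ be the largest rounded width.

If $w<2q$, let $s_b=0$. Otherwise write $w=as_b$, where $s_b$ is a power of two and $q\le a<2q$. All widths are then less than $2qs_b$. Also $s_b>w/(2q)\ge p/(4qn)$, so $s_b\in\mathcal S$. Reduce one task of width $w$ to the width $(a-1)s_b\in G$, which frees $s_b$ processors. Its original width was less than $(a+1)s_b$, so its total slowdown is at most $(a+1)/(a-1)\le1+3/q$.

The new co-schedule costs at most $\OPT+3/q\le3/2$. Rounding to heights in $H$ adds at most $3/(2q)+1/q$.
\end{proof}

\begin{lemma}
\label{lem.feasible}
Under~\eqref{eq.unit}, Program~\eqref{eq.milp} has a solution with $Z\le\OPT+6/q\le2$ for some guess.
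\end{lemma}

\begin{proof}
Take the co-schedule of Lemma~\ref{lem.structure}. Its heights add up to at most $2$, so it has fewer than $2q$ tall packs and fewer than $2q^4$ medium packs. Each task $T_i$ in a pack of height $h$ satisfies $\gamma_i(h)\le\sigma(i)$.

Put the heights and reserves of the tall packs in the guess. In a tall pack $b$, every width above $s_b$ lies in $W(s_b)$. Let $z_{b,w}$ be the number of tasks of width $w$, and assign these tasks to the corresponding slots. The other tasks of the pack fit in the pool of $b$.

In any other pack, the widths above $\theta$ form a pattern $\pi$. For medium $h$, let $V^h$ be the sum of the signatures of the packs of height $h$. For short $h$, let $y_{h,\pi}$ be the number of packs with height $h$ and pattern $\pi$. Assign the tasks of width above $\theta$ to the slots of their height and width. If a pack has further tasks, then its pattern has a slope $\rho$, and we assign them to the pool of its height and slope. There are at most $c(\pi)$ of them, and their total width is at most $r(\pi)\le\rho\,c(\pi)$. Summing over the packs with the same height and slope gives both constraints of the pool. Finally, $Z$ is the sum of all heights.
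\end{proof}

The next two lemmas hold for every time unit and every guess. The tasks placed in pools are called \emph{loose}.

\begin{lemma}
\label{lem.round}
From a solution of Program~\eqref{eq.milp} with $Z\le2$, we can partition the tasks into tentative packs of total height $Z+O(1/q)$, each with at most $k$ tasks, with the following properties.
\begin{enumerate}
\item[(i)] Each tall pack uses at most $p$ processors.
\item[(ii)] For each other pack there is a number $r\in[0,p]$ such that the tasks that are not loose use at most $p-r$ processors, every loose task has width at most $\theta$, and the loose tasks other than a widest one use at most $\alpha r$ processors.
\end{enumerate}
\end{lemma}

\begin{proof}
For each short $h$, use Carath\'eodory's theorem to write $V^h$ as a non-negative combination of at most $d$ signatures, and round the coefficients up to integers. No capacity decreases, so $x$ is still a fractional assignment. Each $N^h$ grows by at most $d$. By Lemma~\ref{lem.count}, the objective grows by at most $d(q+1)q^{-4}=O(1/q)$.

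Now every $V^h$, medium or short, is the sum of the signatures of a list of patterns. Open one pack of height $h$ for each entry of this list, with one slot for each element of its pattern. Also open the tall packs of the guess. Split the pool $(h,\theta,C^h_\rho,\rho C^h_\rho)$ among the packs of height $h$ and slope $\rho$: a pack with pattern $\pi$ takes the fraction $c(\pi)/C^h_\rho$ of each amount assigned to it. That pack now has its own pool $(h,\theta,c(\pi),\rho\,c(\pi))$, and~\eqref{eq.assign} still holds.

Apply Lemma~\ref{lem.st}, and put at most one task in each slot. No pack receives more than $k$ tasks. In a tall pack $b$, all tasks except a widest loose one use at most $p-s_b$ processors, and that task uses at most $s_b$. This proves~(i). Property~(ii), with $r=r(\pi)$, follows from~\eqref{eq.slope}.
\end{proof}

\begin{lemma}
\label{lem.repair}
The tentative packs of Lemma~\ref{lem.round} can be turned into a co-schedule of cost $Z+O(1/q)$.
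\end{lemma}

\begin{proof}
Only the packs that use more than $p$ processors need to be changed. Such a pack is not tall, and it contains a loose task. In particular $\theta\ge1$, that is, $p\ge q^2$. Its loose tasks use at most $\alpha r+\theta$ processors. Recall also that the heights of all packs add up to $O(1)$.

\emph{Case $k\le q$.} The pack uses at most $p+r/q+\theta\le(1+2/q)p$ processors. Replace each width $w$ by $\lceil(1-3/q)w\rceil$. The total width becomes at most
\[
(1-3/q)(1+2/q)p+k\ \le\ p-p/q+q\ \le\ p.
\]
By~\eqref{eq.work}, execution times grow by a factor of at most $1/(1-3/q)\le1+4/q$. The total increase in cost is $O(1/q)$.

\emph{Case $k>q$.} Remove loose tasks, widest first, until those that remain use at most $r$ processors. The pack then uses at most $p$ processors. Before the last removal, less than $r/q+\theta$ had been removed. The removed tasks therefore use at most $r/q+2\theta\le2p/q$ processors.

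Let us count them. After the first removal, there remain $\ell\le k$ loose tasks, of total width at most $\alpha r$. The $\lceil\ell/(q+1)\rceil$ widest of them carry at least a fraction $1/(q+1)$ of their total, so removing these would leave at most $\frac{q}{q+1}\alpha r=r$. Hence at most $2+k/q\le3k/q$ tasks are removed.

Lemma~\ref{lem.merge} thus applies to the removed sets, with $g=q/4$. They come from packs of height at most $1/q$, so they are co-scheduled at cost at most $1/q+(4/q)\cdot O(1)$.
\end{proof}

By Lemmas~\ref{lem.feasible} to~\ref{lem.repair}, the algorithm returns a co-schedule of cost $\OPT+O(1/q)$ in the unit of~\eqref{eq.unit}. This is $(1+O(1/q))\OPT$, as required.

It remains to bound the running time. We list $\mathcal V$, with one decomposition of each vector, by adding one signature at a time for $2q^4$ rounds. There are $O(q\log q)$ medium heights, so by Lemma~\ref{lem.count} the vectors $V^h$ can be chosen in $2^{O(q^2\log^3q)}$ ways. There are $O(q\log q)$ tall heights, so the list of tall packs can be chosen in at most
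\[
2^{O(q\log q)}\,(\ln(qn))^{2q}\ \le\ 2^{O(q\log q)}\,n
\]
ways. Here we used $(\ln X)^m\le m!\,X$ for $X\ge1$.

Each program has $D=O(q^2\log q)$ integer variables. Heights and slopes have $\poly(q,\log n,\log p)$ bits, so its encoding size is $L=2^{O(q\log^2q)}\poly(n,\log p)$. By the results of Lenstra~\cite{lenstra} and Kannan~\cite{kannan}, a mixed integer linear program with $D$ integer variables and encoding size $L$ can be solved in time $D^{O(D)}\poly(L)$ (see~\cite[Theorem~7]{jm}). Lemma~\ref{lem.round} opens $O(qn)$ packs, since their total height is $O(1)$ and each has height at least $1/(qn)$. All remaining steps, including the computation of the $\gamma_i(h)$, take time polynomial in $L$ and $\beta$. The total is $2^{O(q^2\log^3q)}\poly(n,\log p,\beta)$.
\end{proof}

\subsection{Dropping the assumption on work}
\label{sec.ptas}

Without~\eqref{eq.work}, a task may slow down arbitrarily when it loses one processor, so we can no longer create reserves. Instead, we place exactly the tasks that are slow even on $p$ processors, by dynamic programming. Any other task is cheap to run alone if it overflows.

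\begin{theorem}
\label{thm.ptas}
Assume only~\eqref{eq.time}. For each fixed $\eps>0$, there is a $(1+\eps)$-approximation algorithm for \kinp, with $k$ part of the input, that runs in time polynomial in $n$, $p$ and $\beta$.
\end{theorem}

\begin{proof}
Take an optimal co-schedule, with heights in $H$ that add up to at most $\OPT+2/q\le2$. Let $A=(q^2+1)^q+1$, and consider the $q$ thresholds $\mu=2^{-j}/(q^2A)$ with $0\le j<q$. Let $m(\mu)$ be the number of packs of height above $\mu$. A pack of height $h$ contributes at most $2h$ to $\sum_\mu\mu\,m(\mu)$, so this sum is at most $4$. Hence some threshold satisfies
\begin{equation}
\label{eq.mu}
\mu\,m(\mu)\le4/q.
\end{equation}
We try all thresholds $\mu$ and all lists of $m\le4/(q\mu)$ heights $h_1,\dots,h_m\in H$ above $\mu$. The corresponding packs are called \emph{high}. Since $m$ is bounded by a function of $q$, there are polynomially many choices.

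\emph{Slow tasks.}
A task is \emph{slow} if $t_{i,p}>\mu$. It must lie in a high pack $b$, where we give it $\gamma_i(h_b)$ processors. The \emph{state} of a placement of slow tasks records their number $c_b\le k$ and their total width $w_b\le p$ in each high pack. There are at most $((k+1)(p+1))^m$ states. By adding the slow tasks one at a time, we compute all reachable states, together with one placement for each. We try each final state, and give the high pack $b$ the pool $(h_b,p,k-c_b,p-w_b)$.

\emph{The other tasks.}
For $h\in H$ with $h\le\mu$, a \emph{configuration} of height $h$ is a set $X$ of at most $k$ tasks with $\sum_{i\in X}\gamma_i(h)\le p$. It contains no slow task. Consider the linear program with variables $y_{h,X}\ge0$ for the configurations and $x_{i,b}\ge0$ for the pools of the high packs. It minimizes $F=\sum_{h,X}h\,y_{h,X}$, subject to the capacity constraints~\eqref{eq.assign} of these pools and to
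\[
\sum_b x_{i,b}+\sum_h\sum_{X\ni i}y_{h,X}=1\qquad\text{for each task $T_i$ that is not slow.}
\]
For the threshold, heights and state of the optimal co-schedule, that co-schedule gives a solution with $\sum_b h_b+F\le\OPT+2/q$. We discard the choices for which the program is infeasible or $\sum_b h_b+F>2$.

This program can be solved in polynomial time. Indeed, the configurations of height $h$ are the source-to-sink paths of a layered graph. Its vertices $(i,c,w)$ record the number $c\le k$ and the total width $w\le p$ of the tasks selected among the first $i$, and its arcs select or skip the next task. Then $\sum_X y_{h,X}$ is the value of a flow, and $\sum_{X\ni i}y_{h,X}$ is the flow on the arcs that select $T_i$. We solve the resulting program of polynomial size, and decompose each flow into polynomially many paths.

Let $\theta'=p/q$ if $k\ge q$, and $\theta'=0$ otherwise.

\begin{lemma}
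\label{lem.group}
Fix $h\le\mu$ in $H$, and let $Y=\sum_X y_{h,X}$ and $\xi_i=\sum_{X\ni i}y_{h,X}$. In polynomial time, we can open at most $\alpha Y+A$ packs of height $h$ and assign an amount $\xi_i$ of each task $T_i$ to their containers, within the capacities. Each of these packs consists of slots and of at most one pool. The pool accepts only widths up to $\theta'$, and its capacities are the number of tasks and the number of processors left by the slots.
\end{lemma}

\begin{proof}
Assume $Y>0$, and ignore the tasks with $\xi_i=0$. Call $T_i$ \emph{wide} if $\gamma_i(h)>\theta'$. For both values of $\theta'$, a configuration has fewer than $q$ wide tasks. The amounts $\xi_i$ of the wide tasks therefore add up to less than $qY$.

Lay out these amounts as consecutive half-open intervals starting at $0$, in order of non-decreasing width. Let $\Lambda_h$ be the set of widths of the tasks whose interval contains a multiple of $Y/q$. It has at most $q^2$ elements, and it contains the smallest width of a wide task, if there is one. Round the width of each wide task down to an element $\lambda_i$ of $\Lambda_h$. For any $w$, the wide tasks with $\lambda_i<w\le\gamma_i(h)$ are consecutive in the layout, and their intervals contain no multiple of $Y/q$. Their total amount is thus at most $Y/q$.

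For a configuration $X$ with $y_{h,X}>0$, let $\pi(X)$ be the multiset of the $\lambda_i$ of its wide tasks. There are at most $(q^2+1)^q$ such multisets. For each multiset $\pi$, open $\lceil\sum_{X:\pi(X)=\pi}y_{h,X}\rceil$ packs, each with slots of widths $\pi$ and with the pool $(h,\theta',k-|\pi|,p-\sum_{w\in\pi}w)$. The tasks of $X$ that are not wide fit in one such pool when $\pi(X)=\pi$. So we can spread their amounts $y_{h,X}$ evenly over these pools.

Finally, open $\lceil Y/q\rceil$ packs with a single slot of width $p$. For each $w\le p$, the number of slots of width at least $w$ is now at least
\[
\frac Yq+\sum_{i\text{ wide},\ \lambda_i\ge w}\xi_i\ \ge\sum_{i\text{ wide},\ \gamma_i(h)\ge w}\xi_i.
\]
Hence the wide tasks fit if we pour them, widest first, into the slots, widest first. At most $Y+(q^2+1)^q+Y/q+1$ packs have been opened.
\end{proof}

Apply Lemma~\ref{lem.group} to each height $h\le\mu$. The packs opened have total height at most
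\[
\alpha F+A(q+1)\mu\ \le\ F+4/q.
\]
Together with the $x_{i,b}$, we now have a fractional assignment of all tasks that are not slow. Apply Lemma~\ref{lem.st}, and remove a widest task from each non-empty pool. Every pack then has at most $k$ tasks and uses at most $p$ processors.

At most $m$ tasks are removed from high packs, and none of them is slow. We run each of them alone on $p$ processors, at total cost at most $m\mu\le4/q$, as in~\eqref{eq.mu}. A task is removed from another pack only if $k\ge q$, and its width is then at most $p/q$. Lemma~\ref{lem.merge}, with $g=q$, co-schedules these tasks at cost at most $\mu+(F+4/q)/q=O(1/q)$. The final cost is $\sum_b h_b+F+O(1/q)$, which is $\OPT+O(1/q)$ for the right choices.
\end{proof}

\section{Conclusion}
\label{sec.conc}

Under the two monotonicity assumptions of~\cite{aupy}, the ratio $3$ for co-scheduling can be replaced by $1+\eps$, for every bound on the number of tasks per pack. For tabulated execution times, the assumption on work determines which kind of scheme exists. With it there is an EPTAS, but no FPTAS unless $\mathrm{P}=\mathrm{NP}$. Without it there is a PTAS, but no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$.

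These results concern worst-case guarantees. We have not implemented the schemes, and their dependence on $\eps$ makes them far slower than the heuristics of~\cite{aupy}. It would be useful to know whether the exponent in Theorem~\ref{thm.eptas} can be made nearly linear in $1/\eps$, and which ratio a simple combinatorial algorithm can reach. We also leave open the exact complexity of the case $k=p=3$, a question raised in~\cite{aupy}.

\end{document}
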